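# The Exact Trade-off between Expected Regret and Tail Risk in Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A reinforcement learning (RL) algorithm with small expected regret can still be unlucky and follow a bad policy for most of its run. This paper determines how rare that event can be made, by treating sampling noise as a poisoning attacker who pays in relative entropy. Fix $\ln T\ll R\ll T$ and consider learners whose expected regret over $T$ episodes is at most $(1+o(1))R$ on every instance. We show that the least possible probability of regret at least $xT$ on an instance $M$ is $\exp(-(\theta_M(x)+o(1))R)$, for an explicit coefficient $\theta_M(x)$. In tabular problems, the coefficient is given by a risk-sensitive Bellman equation. A single learner attains a fraction $1/(SH(A-1))$ of this exponent on all instances at once, and no larger fraction is possible. Some bad policies cannot be made to look optimal by reward noise alone. When all bad policies are of this kind, knowing the dynamics reduces the tail to $e^{-\Omega(T)}$.

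## 1 Introduction

RL algorithms are usually compared by expected regret. A clinical trial or a control system, however, is run once, and its operator also needs to know the chance that this run goes badly. The two criteria conflict: a learner saves regret by abandoning actions that look poor, and it may therefore abandon a good action after unlucky observations.

The conflict has mostly been studied in multi-armed bandits. Fan and Glynn [2021] showed that algorithms attaining the Lai–Robbins bound have polynomial regret tails, and they computed the exponents. Simchi-Levi et al. [2022; 2023] allowed polynomial expected regret and found the best power of $T$ in the exponent of the tail. For Markov decision processes (MDPs), tail bounds for optimistic algorithms and trade-offs at the level of orders are available [Khodadadian and Moharrami, 2025; Lee and Oh, 2026]. These works leave the following question open.

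> Given an allowance $R$ of expected regret, what is the smallest achievable probability of linear regret on a given MDP, and how closely can one learner approach it on all MDPs?

To our knowledge, the exact exponent for polynomial $R$ was not known even for bandits.

Our answer builds on the poisoning attack of Rangi et al. [2022]. Their attacker replaces each off-target action by the target action and reports zero reward. The learner then faces a legitimate MDP in which the target is optimal, so its own regret bound limits the number of interventions. They also showed that, when rewards are bounded, changing rewards alone may be insufficient.

Random noise can carry out such an attack with no adversary present. Its cost is the relative entropy of the observations it must produce, and it succeeds with probability about $e^{-\text{cost}}$. Unlucky rewards act as reward manipulation, and unlucky transitions act as action manipulation. We prove that the cheapest attack of this kind determines the optimal tail exactly.

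| Setting | Learners | Probability of linear regret |
|---|---|---|
| Bandits | Lai–Robbins optimal | Polynomial, with exponents [Fan and Glynn, 2021] |
| Bandits | Polynomial regret | Optimal power of $T$ in the exponent [Simchi-Levi et al., 2023] |
| Tabular MDPs | Optimistic | Order-level bounds [Khodadadian and Moharrami, 2025; Lee and Oh, 2026] |
| Any compact class of MDPs | Best for the instance | $e^{-(\theta+o(1))R}$, optimal (this work) |
| Tabular MDPs | One for all instances | $e^{-(\theta/D+o(1))R}$, with $D$ optimal (this work) |
| Tabular MDPs, bad policies unforceable | Polynomial time | $e^{-\Omega(T)}$ (this work) |

*Table 1: Results on regret tails. Here $\theta=\theta_M(x)$ and $D=SH(A-1)$.*

### 1.1 Summary of Contributions

For every compact class of finite episodic MDPs, we prove a lower bound on the tail at each instance (Theorem 1) and attain it, including the constant (Theorem 2). A learner that must serve all instances has to divide its exploration among them. This costs a factor of at most $D=SH(A-1)$ in the exponent (Theorem 2), and the factor is sharp (Theorem 4).

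In tabular classes we compute the exponent by dynamic programming (Theorem 3). The formula separates reward noise from transition noise (Theorem 5). Finally, a polynomial-time learner comes within a logarithmic factor of the best simultaneous exponent. Its tail is exponentially small in $T$ when noise cannot force any bad policy (Theorem 6).

## 2 Problem Formulation

There are $S$ states, $A\ge2$ actions and $H$ steps per episode. Rewards take values in a finite set $\mathcal Y\subset[0,1]$, and the initial state has a fixed law $\rho$. An *instance* $M$ assigns to each triple $e=(h,s,a)$ a law $M_e$ for the reward and next state $(r,s')$. The learner knows a compact class $\mathcal M$ that contains the true instance.

Let $\Pi$ be the set of deterministic Markov policies. For $\sigma\in\Pi$, write $M^\sigma$ for the law of one episode, rewards included, and $d_M^\sigma(e)$ for the probability of visiting $e$. The expected return is $J_M(\sigma)$, and the gap is $\Delta_M(\sigma)=\max_\pi J_M(\pi)-J_M(\sigma)$. By the chain rule, with $0\cdot\infty=0$,
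$$K_\sigma(M'\|M):=\mathrm{KL}(M'^\sigma\|M^\sigma)=\sum_e d_{M'}^\sigma(e)\,\mathrm{KL}(M'_e\|M_e).\tag{1}$$

A learner knows $T$. In episode $t$ it chooses $\pi_t\in\Pi$ from past observations and private randomness. Its regret is the random variable
$$\mathrm{Reg}_M=\sum_{t=1}^T\Delta_M(\pi_t).$$

Limits are taken as $T\to\infty$, with $S,A,H,\mathcal Y$ fixed. Throughout, $R=R_T$ satisfies $R/\ln T\to\infty$ and $R/T\to0$. A learner has *budget $R$* if $\limsup \mathbb E_M[\mathrm{Reg}_M]/R\le1$ for every $M\in\mathcal M$.

We study $\mathbb P_M(\mathrm{Reg}_M\ge xT)$. A level $x>0$ is *regular* for $M$ if it differs from each of the finitely many gaps $\Delta_M(\sigma)$.

## 3 Regret Tails in General Model Classes

### 3.1 Impossibility of Lighter Tails

An instance $M'\in\mathcal M$ is a *decoy* for a policy $\pi$ at $M$, with *price* $\lambda\in[0,\infty)$, if
$$\Delta_{M'}(\pi)=0\qquad\text{and}\qquad K_\sigma(M'\|M)\le\lambda\,\Delta_{M'}(\sigma)\quad\text{for all }\sigma\in\Pi.\tag{2}$$
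These are the two properties behind the attack of Rangi et al. [2022]: the target looks optimal, and every manipulation is charged to regret in the simulated instance. Taking $\sigma=\pi$ gives $M'^\pi=M^\pi$, so the target's own episodes are left untouched.

Let $\theta_M(\pi)$ be the infimum of the prices of decoys for $\pi$, and set
$$\theta_M(x)=\min\{\theta_M(\pi):\Delta_M(\pi)>x\}.$$
An infimum or minimum over the empty set is $\infty$.

**Theorem 1.** *Let $M'$ be a decoy for $\pi$ at $M$ with price $\lambda$, and suppose $g=\Delta_M(\pi)-x>0$ for some $x>0$. For any learner, put $R'=\mathbb E_{M'}[\mathrm{Reg}_{M'}]$ and $\varepsilon=\lambda H^2R'/(2g^2T)$. If $\varepsilon<1$, then*
$$\mathbb P_M(\mathrm{Reg}_M\ge xT)\ge\exp\Big(-\frac{\lambda R'+\ln2}{1-\varepsilon}\Big).$$
*In particular, every learner with budget $R$ satisfies*
$$\liminf\frac1R\ln\mathbb P_M(\mathrm{Reg}_M\ge xT)\ge-\theta_M(x).\tag{3}$$

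When $\theta_M(x)<\infty$, the first bound also shows that logarithmic expected regret forces a tail of at least $T^{-O(1)}$. This extends the fragility observed by Fan and Glynn [2021] to MDPs.

### 3.2 Optimal Tails by Combining Estimation & Audit

To match (3), we must handle noise that changes its behavior over time and imitates no single instance. Algorithm 1 first forms a cheap estimate $\hat M$. It then spends its allowance on an *audit*, which checks fresh data against $\hat M$. A failed audit is very rare on every instance, so the learner can afford extensive exploration after one. To mislead the learner, noise must therefore imitate one instance throughout the audit.

The parameters are
$$n_0=\lceil\sqrt{R\ln T}\rceil,\quad n_1=\lceil\sqrt{RT}\rceil,\quad \delta=\max\{(\ln T/n_0)^{1/4},R/T\},\quad\gamma=\delta^{1/3}.$$
Distances between laws are in total variation.

---

**Algorithm 1: Estimate and audit.** The input is a base learner $\mathcal B$.

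1. Play each policy $n_0$ times. Choose $\hat M\in\mathcal M$ to minimize the largest distance between $\hat M^\sigma$ and the empirical episode law of $\sigma$. Put $\hat\Delta=\Delta_{\hat M}$ and $G=\{\sigma:\hat\Delta(\sigma)\le\gamma\}$. Let $\hat\pi$ be optimal in $\hat M$.
2. Choose a probability vector $w$ on $\Pi\setminus G$ as described below. Play each $\sigma\in\Pi$ for
$$m_\sigma=n_0+\Big\lceil\frac{Rw_\sigma}{\hat\Delta(\sigma)}+\frac{\sqrt\gamma\,R}{\hat\Delta(\sigma)+\delta}\Big\rceil$$
fresh episodes. The first fraction is omitted for $\sigma\in G$.
3. If the fresh empirical law of some $\sigma$ is farther than $3\delta$ from $\hat M^\sigma$, the audit fails. In that case play each policy $n_1$ more times, and commit to the best average return in these episodes.
4. Otherwise start $\mathcal B$ afresh with horizon $T$. Follow it until it has spent $\lceil\gamma T\rceil$ episodes outside $G$, and play $\hat\pi$ from then on.

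---

We use two choices of $w$. For an instance $M$, let $\bar M$ be its smoothed version, with $\bar M_e=(1-\delta)M_e+\delta\,\mathrm{Uniform}$.

- The weights *tailored to $M_0$* put all mass on a policy $\sigma\notin G$ that maximizes $K_\sigma(\hat M\|\bar M_0)/\hat\Delta(\sigma)$.
- The *universal* weights make $\sum_\sigma w_\sigma u_\sigma$ the centroid of the convex hull of the vectors
$$u_\sigma=\big(d_{\hat M}^\sigma-d_{\hat M}^{\hat\pi}\big)/\hat\Delta(\sigma),\qquad\sigma\notin G.$$

**Theorem 2.** *Let $D=SH(A-1)$. For any base learner $\mathcal B$, Algorithm 1 has the following properties.*

1. *With either choice of weights, uniformly over $M\in\mathcal M$,*
$$\mathbb E_M[\mathrm{Reg}_M]\le(1+o(1))\big(R+\mathbb E_M[\mathrm{Reg}_M(\mathcal B)]\big).$$
2. *With weights tailored to $M$, for every regular $x$,*
$$\limsup\frac1R\ln\mathbb P_M(\mathrm{Reg}_M\ge xT)\le-\theta_M(x).$$
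3. *With universal weights, for every $M\in\mathcal M$ and every regular $x$,*
$$\limsup\frac1R\ln\mathbb P_M(\mathrm{Reg}_M\ge xT)\le-\theta_M(x)/D.$$

Take $\mathcal B$ to be UCB1 with policies as arms. Its expected regret is $O(\ln T)$ on each instance [Auer et al., 2002], so Algorithm 1 has budget $R$. Hence **$\theta_M(x)$ is exactly the optimal exponent**.

If $R/\sqrt T\to\infty$, one can use MOSS instead, whose worst-case regret is $O(\sqrt T)$ [Audibert and Bubeck, 2009]. The same exponent is then optimal among learners with *worst-case* expected regret at most $(1+o(1))R$.

## 4 Regret Tails in Tabular Settings

We now consider two classes. The class $\mathcal M_{\rm all}$ contains all instances. In $\mathcal M_P$, the transition kernel $P$ is known, and each triple has an arbitrary reward law, independent of the next state. A decoy can alter rewards and transitions in the first class, but only rewards in the second.

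### 4.1 A Bellman Equation for the Exponent

For a function $W$ on states and $(r,s')\sim M_e$, define
$$X_e(W)=\begin{cases}r+W(s')&\text{in }\mathcal M_{\rm all},\\ r+\sum_zP(z|e)W(z)&\text{in }\mathcal M_P.\end{cases}$$
Let $\phi_\lambda(X)=-\lambda^{-1}\ln\mathbb E e^{-\lambda X}$, and let $\phi_\infty(X)$ be the least value in the support of $X$.

Given $\pi$, put $Z=\{e:d_M^\pi(e)>0\}$. For $\lambda\in(0,\infty]$, define $W=W^{\lambda,\pi}$ by $W_{H+1}=0$ and
$$q(e)=\begin{cases}\mathbb E X_e(W_{h+1})&e\in Z,\\ \phi_\lambda(X_e(W_{h+1}))&e\notin Z,\end{cases}\qquad W_h(s)=\max_a q(h,s,a).\tag{4}$$
This recursion is risk-neutral on the triples that $\pi$ visits and risk-averse elsewhere.

**Theorem 3.** *In both classes,*
$$\theta_M(\pi)=\inf\{\lambda\in(0,\infty):\langle\rho,W_1^{\lambda,\pi}\rangle\le J_M(\pi)\}.$$

Consider two arms with Bernoulli rewards $r_1,r_2$ and means $1>\mu_1>\mu_2>0$. The coefficient of the worse arm is the positive root of $\mathbb Ee^{-\lambda(r_1-\mu_2)}=1$. This is the adjustment coefficient of ruin theory [Asmussen and Albrecher, 2010], with $R$ playing the role of initial capital.

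The formula also lets us show that part 3 of Theorem 2 is sharp.

**Theorem 4.** *Let $\rho$ be uniform and $\{0,\frac12,1\}\subseteq\mathcal Y$. Consider $\mathcal M_{\rm all}$, or $\mathcal M_P$ with uniform transitions. For every learner with budget $R$, there are an instance $M$ and a regular $x$ with $0<\theta_M(x)<\infty$ and*
$$\limsup\frac1R\ln\mathbb P_M(\mathrm{Reg}_M\ge xT)\ge-\theta_M(x)/D.$$

### 4.2 Reward Noise versus Reward & Transition Noise

Call $\pi$ *unforceable* if $\langle\rho,W_1^{\infty,\pi}\rangle>J_M(\pi)$. Such a policy remains suboptimal even when every triple outside $Z$ returns its worst possible outcome. Since $W^{\lambda,\pi}\ge W^{\infty,\pi}$, it has $\theta_M(\pi)=\infty$.

**Theorem 5.** *Suppose $\{0,1\}\subseteq\mathcal Y$.*

1. *Assume that every $M_e$ gives probability at least $p>0$ to each outcome $(0,s')$, and that the mean rewards on $Z$ are at least $\mu>0$. Then $\theta_M(\pi)\le\ln(1/p)/\mu$ in $\mathcal M_{\rm all}$.*
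2. *There is an instance that has suboptimal policies and satisfies these assumptions for every $\pi$, yet all its suboptimal policies are unforceable in $\mathcal M_P$.*

The decoy in part 1 is the combined attack of Rangi et al. [2022]. Part 2 adapts their obstruction to reward-only attacks.

### 4.3 An Efficient Learner

Algorithm 1 enumerates policies. The next learner needs only one pass of value iteration per episode. Its bonus, proportional to $1/n$, follows Simchi-Levi et al. [2022] and Lee and Oh [2025]. What is new is the instance-wise analysis.

---

**Algorithm 2: Value iteration with bonus $b/n$.** Let $n_t(e)$ count the visits to $e$ before episode $t$, and let $\hat{\mathbb E}_t$ average over their outcomes. Put $V_{t,H+1}=0$ and compute backward
$$Q_t(e)=\min\{H,\ \hat{\mathbb E}_tX_e(V_{t,h+1})+b/n_t(e)\},\qquad V_{t,h}(s)=\max_aQ_t(h,s,a),$$
with $Q_t(e)=H$ if $n_t(e)=0$. Play a greedy policy.

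---

**Theorem 6.** *In either class, Algorithm 2 has the following properties.*

1. *If $b\ge H\sqrt T$, its expected regret on every instance is at most $C_0\,SAH\,b\,\iota$, where $\iota=\ln(2SAHT)$ and $C_0$ is a numerical constant.*
2. *Let $x$ be regular for $M$ and $0<\lambda<\theta_M(x)$. There are $c,C>0$, depending only on $(M,x,\lambda)$, such that for $0<b\le cT$,*
$$\mathbb P_M(\mathrm{Reg}_M\ge xT)\le C\big(e^{-\lambda b}+e^{-cT}\big).$$
3. *If every policy with gap above $x$ is unforceable, part 2 holds with $\lambda=\infty$. The tail is then at most $Ce^{-cT}$.*

For $R\ge C_0SAH^2\iota\sqrt T$, the choice $b=R/(C_0SAH\iota)$ gives worst-case regret at most $R$. Since $SAH\le2D$, the exponent is within a factor $O(\iota)$ of $R\,\theta_M(x)/D$.

**Remark 1.** Take the instance in part 2 of Theorem 5 and any $x$ below its positive gap. With unknown dynamics, every learner with budget $R$ has tail at least $e^{-O(R)}$. With known dynamics, Algorithm 2 has tail $e^{-\Omega(T)}$ and worst-case expected regret $O(\sqrt T\ln T)$.

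## 5 Additional Related Work

Slow concentration of bandit regret was noticed by Audibert et al. [2009] and studied further by Salomon and Audibert [2011]. Changing measure toward an instance in which a bad arm is optimal is the method of Fan and Glynn [2021] and Simchi-Levi et al. [2022; 2023]. Theorem 1 uses the same method, with condition (2) supplying the sharp constant.

Instances that agree along one policy are central to Graves and Lai [1997]. We borrow the word "decoy" from the analysis of greedy learning by Slivkins et al. [2025]. Estimation followed by confirmation, with a costly but rare fallback, goes back at least to feedback coding [Yamamoto and Itoh, 1979]. Dynamic programming with $\phi_\lambda$ is due to Howard and Matheson [1972].

Feasibility of deliberate poisoning has been studied for linear bandits [Wang et al., 2022], Markov games [Liu and Lai, 2023] and linear MDPs [Aguilar Escamilla et al., 2026]. Those works concern the cost paid by an adversary, whereas the environments here are never corrupted.

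## 6 Conclusion

The optimal regret tail of an MDP is set by the cheapest poisoning attack that noise can imitate. Each unit of expected regret buys exactly $\theta_M(x)$ in the exponent on a chosen instance, and the sharp guarantee for all tabular instances at once is $\theta_M(x)/D$.

The exact constants are asymptotic, and they assume a finite reward set, known $T$ and $R\gg\ln T$. If $\theta_M(x)=\infty$ but part 3 of Theorem 6 does not apply, we prove a tail of $e^{-\omega(R)}$ without identifying its order. We also leave open whether a polynomial-time learner can attain the factor $D$ exactly.

## References

- J. E. Aguilar Escamilla, H. Hong, J. Li, H. Zhao, X. Zhang, S. Hong and H. Wang. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. arXiv:2604.10062, 2026.
- S. Asmussen and H. Albrecher. *Ruin Probabilities*, 2nd ed. World Scientific, 2010.
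- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- J.-Y. Audibert, R. Munos and C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- L. Fan and P. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
- T. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control and Optimization*, 1997.
- B. Grünbaum. Measures of symmetry for convex sets. *Proc. Symposia in Pure Mathematics* 7, 1963.
- R. Howard and J. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 1972.
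- S. Khodadadian and M. Moharrami. Tail distribution of regret in optimistic reinforcement learning. Preprint, 2025.
- H. Lee and M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
- H. Lee and M. Oh. Unified framework of distributional regret in multi-armed bandits and reinforcement learning. Preprint, 2026.
- G. Liu and L. Lai. Efficient adversarial attacks on online multi-agent reinforcement learning. NeurIPS, 2023.
- A. Rangi, H. Xu, L. Tran-Thanh and M. Franceschetti. Understanding the limits of poisoning attacks in episodic reinforcement learning. IJCAI, 2022.
- A. Salomon and J.-Y. Audibert. Deviations of stochastic bandit regret. ALT, 2011.
- D. Simchi-Levi, Z. Zheng and F. Zhu. A simple and optimal policy design for online learning with safety against heavy-tailed risk. NeurIPS, 2022.
- D. Simchi-Levi, Z. Zheng and F. Zhu. Regret distribution in stochastic bandits: Optimal trade-off between expectation and tail risk. Preprint, 2023.
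- A. Slivkins, Y. Xu and S. Zuo. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. Preprint, 2025.
- H. Wang, H. Xu and H. Wang. When are linear stochastic bandits attackable? ICML, 2022.
- H. Yamamoto and K. Itoh. Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Trans. Information Theory*, 1979.

# Supplementary Material

## A Proof of Theorem 1

Returns lie in $[0,H]$, and $J_{M'}(\sigma)\le J_{M'}(\pi)=J_M(\pi)$ for every $\sigma$. Pinsker's inequality and (2) give
$$\Delta_M(\sigma)\ge\Delta_M(\pi)-H\sqrt{\lambda\Delta_{M'}(\sigma)/2}.$$
Taking $\sigma$ optimal in $M$ shows that $\lambda>0$. Summing over episodes and applying Cauchy–Schwarz, we obtain on every history
$$\mathrm{Reg}_M\ge T\Delta_M(\pi)-H\sqrt{\lambda T\,\mathrm{Reg}_{M'}/2}.$$
Thus the event $E=\{\mathrm{Reg}_M\ge xT\}$ occurs whenever $\mathrm{Reg}_{M'}\le2g^2T/(\lambda H^2)$. By Markov's inequality, $\mathbb P_{M'}(E)\ge1-\varepsilon$.

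The chain rule over episodes and (2) give
$$\mathrm{KL}(\mathbb P_{M'}\|\mathbb P_M)=\mathbb E_{M'}\sum_tK_{\pi_t}(M'\|M)\le\lambda R'.$$
By data processing, the left side is at least $\mathbb P_{M'}(E)\ln(1/\mathbb P_M(E))-\ln2$. This proves the first bound.

For a learner with budget $R$, we have $R'\le(1+o(1))R$ and $\varepsilon\to0$. Taking the infimum over $\pi$ and its decoys proves (3). ∎

## B Proof of Theorem 2

Let $\Omega$ be the finite set of possible episodes. We use two classical facts.

**Sanov's bound** [Cover and Thomas, 2006, Theorem 11.4.1]. The empirical law of $m$ independent samples from a law $Q$ on $\Omega$ lies in a set $\Gamma$ with probability at most $(m+1)^{|\Omega|}\exp(-m\inf_{\nu\in\Gamma}\mathrm{KL}(\nu\|Q))$.

**The Minkowski–Radon inequality** [Grünbaum, 1963]. Let $\mathcal C$ be a compact convex set of dimension $n$, and let $z$ be its centroid within its affine hull. For each $u\in\mathcal C$ there is $u'\in\mathcal C$ with $z=\frac1{n+1}u+\frac n{n+1}u'$. By convexity, the same holds with $n$ replaced by any larger integer.

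The parameters satisfy
$$\delta\to0,\qquad n_0=o(R),\qquad n_0\delta^2/\ln T\to\infty,\qquad R=o(n_1),\qquad n_1=o(T).$$
Since $R\le\delta T$, we also have $m_\sigma\le n_0+1+(\gamma^2+\sqrt\gamma)T=o(T)$. We take $T$ large enough that steps 1 and 2 and the exploration in step 3 fit within the horizon.

### B.1 Expected regret

Steps 1 and 2 form $2|\Pi|$ empirical laws, each from at least $n_0$ samples. Apply Hoeffding's inequality to every subset of $\Omega$, conditioning on step 1 for the samples of step 2. All these laws are then within $\delta$ of the truth, except with probability
$$2|\Pi|\,2^{|\Omega|}e^{-2n_0\delta^2}=o(1/T).$$
The exception contributes $o(1)$ to the expected regret.

Outside the exception, $\hat M^\sigma$ is within $2\delta$ of $M^\sigma$ for every $\sigma$. Hence the audit passes and $|\hat\Delta-\Delta_M|\le4H\delta$. The regret of steps 1 and 2 is at most
$$O(n_0)+R(1+4H\delta/\gamma)+4H|\Pi|\sqrt\gamma R=(1+o(1))R.$$

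Couple step 4 with a full run of $\mathcal B$. The episodes that follow $\mathcal B$ cost at most the regret of that run. If $\mathcal B$ is abandoned, its regret is already at least $\gamma T(\gamma-4H\delta)\ge\gamma^2T/2$ for large $T$. The remaining episodes cost at most $4H\delta T=4H\gamma^3T$, which is at most $8H\gamma$ times that regret. No constant here depends on $M$, so part 1 follows.

### B.2 Reduction to the audit

Fix $M$ and a regular $x$. From now on constants may depend on them. Let $B=\{\sigma:\Delta_M(\sigma)>x\}$. The gaps of policies outside $B$ are bounded by a constant smaller than $x$.

All but $o(T)$ episodes use either the policy committed to in step 3 or, if the audit passes, a policy in $G$. For large $T$, regret at least $xT$ therefore requires one of two events:

- The audit fails and the learner commits to a policy in $B$.
- The audit passes and $G\cap B\ne\emptyset$.

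By Hoeffding's inequality, the first event has probability at most $2|\Pi|e^{-n_1x^2/(2H^2)}=e^{-\omega(R)}$.

For the second event, condition on $\hat M$ and define
$$\kappa_\sigma=\min\{\mathrm{KL}(\nu\|M^\sigma):\mathrm{TV}(\nu,\hat M^\sigma)\le3\delta\},\qquad\Lambda(\hat M)=\frac1R\sum_\sigma m_\sigma\kappa_\sigma.$$
The audit samples are conditionally independent. By Sanov's bound, the audit passes with probability at most $\exp(-R\Lambda(\hat M)+O(\ln T))$.

For each $T$ there are finitely many possible estimates. Let $\Lambda_T$ be the minimum of $\Lambda(\hat M)$ over those with $G\cap B\neq\emptyset$. Put $D_*=1$ for weights tailored to $M$, and $D_*=D$ for universal weights. Since $\ln T=o(R)$, it remains to prove
$$\liminf\Lambda_T\ge\theta_M(x)/D_*.\tag{5}$$

### B.3 Extracting a decoy

Suppose $\Lambda_T\to\Lambda<\infty$ along a subsequence. By compactness, we may also assume that the minimizing estimates $\hat M$ converge to some $M'\in\mathcal M$, and that one fixed $\pi\in B$ always belongs to $G$. Then $\hat\Delta\to\Delta_{M'}$ and $\Delta_{M'}(\pi)=0$. We show that $M'$ is a decoy for $\pi$ with price $D_*\Lambda$.

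Each $\kappa_\sigma$ is eventually finite, so its minimizer $\nu_\sigma$ is supported within the support of $M^\sigma$. On that set of laws, $\mathrm{KL}(\cdot\|M^\sigma)$ is continuous. Since $\nu_\sigma\to M'^\sigma$,
$$\kappa_\sigma\to K_\sigma(M'\|M).\tag{6}$$

Put $k_\sigma=K_\sigma(\hat M\|\bar M)$. We claim that
$$|k_\sigma-\kappa_\sigma|=O(\delta\ln(1/\delta))=o(\gamma).\tag{7}$$
Write each divergence as cross-entropy minus entropy, and compare the terms.

- The laws $\hat M^\sigma$ and $\nu_\sigma$ are within $3\delta$ on a fixed finite set. Their entropies differ by $O(\delta\ln(1/\delta))$.
- Both are supported on episodes that start in the support of $\rho$ and follow $\sigma$. There, $\bar M^\sigma$ is at least a constant times $\delta^H$. Their cross-entropies against $\bar M^\sigma$ thus differ by $O(\delta\ln(1/\delta))$.
- On the support of $M^\sigma$, we have $\ln(\bar M^\sigma/M^\sigma)=O(\delta)$.

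Together these prove (7).

The last fraction in $m_\sigma$ gives $\kappa_\sigma\le\Lambda_T(\hat\Delta(\sigma)+\delta)/\sqrt\gamma$. With (7), this yields
$$k_{\hat\pi}=o(\gamma),\qquad k_\sigma=o(1)\quad\text{for }\sigma\in G.\tag{8}$$
The first fraction, together with (7) and $\hat\Delta>\gamma$ outside $G$, yields
$$\sum_{\sigma\notin G}w_\sigma\frac{k_\sigma}{\hat\Delta(\sigma)}\le\Lambda_T+o(1).\tag{9}$$

Next we show that every $\tau\notin G$ satisfies
$$\frac{k_\tau}{\hat\Delta(\tau)}\le D_*\Lambda_T+o(1).\tag{10}$$
For tailored weights, the left side of (9) is the largest of these ratios, so (10) is immediate.

For universal weights, note that occupancy vectors satisfy $SH$ linearly independent flow equations in $\mathbb R^{SAH}$. Their differences lie in a subspace of dimension $D$. If $\hat\mu$ is the mean reward vector of $\hat M$, every $u_\sigma$ also satisfies $\langle\hat\mu,u_\sigma\rangle=-1$. The convex hull $\mathcal C$ of the $u_\sigma$ therefore has dimension at most $D-1$.

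By (1), $k_\sigma=\ell(d_{\hat M}^\sigma)$ for a linear functional $\ell$. Thus
$$\ell(u_\sigma)=\frac{k_\sigma-k_{\hat\pi}}{\hat\Delta(\sigma)}\ge\frac{k_\sigma}{\hat\Delta(\sigma)}-\frac{k_{\hat\pi}}\gamma,$$
and in particular $\ell\ge-k_{\hat\pi}/\gamma$ on $\mathcal C$. By Minkowski–Radon, the centroid is $z=\frac1Du_\tau+(1-\frac1D)u'$ for some $u'\in\mathcal C$. Consequently,
$$\sum_{\sigma\notin G}w_\sigma\frac{k_\sigma}{\hat\Delta(\sigma)}\ge\ell(z)\ge\frac1D\cdot\frac{k_\tau}{\hat\Delta(\tau)}-\frac{k_{\hat\pi}}\gamma.$$
Combining this with (8) and (9) proves (10).

By (8) and (10), every $\tau\in\Pi$ satisfies $k_\tau\le D_*\Lambda_T\hat\Delta(\tau)+o(1)$. Passing to the limit through (6) and (7) gives
$$K_\tau(M'\|M)\le D_*\Lambda\,\Delta_{M'}(\tau).$$
So $M'$ is a decoy for $\pi\in B$ with price $D_*\Lambda$. Hence $\theta_M(x)\le D_*\Lambda$, which proves (5). ∎

## C Proof of Theorem 3

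The Gibbs variational formula states that
$$\phi_\lambda(X_e(W))=\min_\nu\{\mathbb E_\nu X_e(W)+\mathrm{KL}(\nu\|M_e)/\lambda\},\tag{11}$$
where $\nu$ ranges over the laws that the class permits at $e$. In $\mathcal M_P$, this is the formula applied to the reward law alone.

For an instance $M'$, consider the auxiliary MDP obtained by adding $\mathrm{KL}(M'_e\|M_e)/\lambda$ to the reward of $M'$ at each $e$. Let $W'$ be its optimal value function, which may take the value $+\infty$. By (1),
$$\langle\rho,W'_1\rangle=\max_\sigma\{J_{M'}(\sigma)+K_\sigma(M'\|M)/\lambda\}.\tag{12}$$

Suppose first that $\langle\rho,W_1^{\lambda,\pi}\rangle\le J_M(\pi)$. Define $M'_e=M_e$ on $Z$. Outside $Z$, let $M'_e$ be the minimizer in (11) for $W_{h+1}^{\lambda,\pi}$. Then $W'=W^{\lambda,\pi}$ by backward induction, and $J_{M'}(\pi)=J_M(\pi)$. Equation (12) gives
$$J_{M'}(\sigma)+K_\sigma(M'\|M)/\lambda\le J_{M'}(\pi)\quad\text{for all }\sigma,$$
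which is (2).

Conversely, let $M'$ be a decoy with price $\lambda>0$. Since $M'^\pi=M^\pi$, the two instances agree on $Z$. Backward induction with (11) gives $W^{\lambda,\pi}\le W'$. By (2) and (12), $\langle\rho,W'_1\rangle\le J_{M'}(\pi)=J_M(\pi)$. ∎

## D Proof of Theorem 4

Let all transitions be uniform and independent of the rewards. In the instance $M'$, action 1 always pays $1/2$, and every other action pays $\mathrm{Ber}(1/4)$. Let $\pi$ always choose action 1.

There are $D$ triples $e$ whose action is not 1. For each of them, let $M^{(e)}$ be $M'$ with the reward at $e$ changed to $\mathrm{Ber}(3/4)$. All gaps in $M^{(e)}$ are multiples of $1/(4S)$, and $\pi$ has gap $1/(4S)$. The level $x=1/(8S)$ is therefore regular.

**The coefficient is $2\ln3$.** We have $K_\sigma(M'\|M^{(e)})=d_{M'}^\sigma(e)(\ln3)/2$ and $\Delta_{M'}(\sigma)\ge d_{M'}^\sigma(e)/4$. So $M'$ is a decoy for $\pi$ with price $2\ln3$.

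For the converse, let $\sigma$ be suboptimal in $M^{(e)}$, with value function $V$, and suppose $\langle\rho,W_1^{\lambda,\sigma}\rangle\le J_{M^{(e)}}(\sigma)$. Every state is reached at every step. Recursion (4) thus gives $W^{\lambda,\sigma}\ge V$, and the assumption forces equality everywhere.

Let $h$ be the last step at which $\sigma$ takes a suboptimal action, and let $s$ be a state where it does so.

- Suppose $e$ is not located at $(h,s)$. Then $\sigma$ earns mean $1/4$ there. The function $V_{h+1}$ is constant except for a possible extra $1/4$ at one state, so its minimum is at least its average minus $1/8$. This gives $q(h,s,1)\ge\frac12+\min V_{h+1}>V_h(s)$, a contradiction.
- So $e$ is located at $(h,s)$, and $V_{h+1}$ is constant. The inequality $q(e)\le V_h(s)$ gives $\phi_\lambda(\mathrm{Ber}(3/4))\le1/2$. The left side is strictly decreasing in $\lambda$ and equals $1/2$ at $2\ln3$. Hence $\lambda\ge2\ln3$.

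Theorem 3 now gives $\theta_{M^{(e)}}(x)=2\ln3$.

**The tail.** Let $N(e)$ count the visits to $e$. Summing over the $D$ triples,
$$\tfrac14\sum_e\mathbb E_{M'}N(e)=\mathbb E_{M'}[\mathrm{Reg}_{M'}]\le(1+o(1))R.$$
Along a subsequence, one fixed $e$ therefore satisfies
$$\mathrm{KL}(\mathbb P_{M'}\|\mathbb P_{M^{(e)}})=\tfrac{\ln3}2\,\mathbb E_{M'}N(e)\le(1+o(1))\,\frac{2\ln3}D\,R.$$
In $M'$, every policy other than $\pi$ has gap at least $1/(4S)$. By Markov's inequality, $\pi$ is played at least $T/2$ times with $\mathbb P_{M'}$-probability $1-o(1)$. On that event $\mathrm{Reg}_{M^{(e)}}\ge xT$. Data processing, as in Appendix A, completes the proof. ∎

## E Proof of Theorem 5

**Part 1.** Define $M'$ by leaving the actions of $\pi$ unchanged. Every other action at $(h,s)$ pays zero and uses the transition law of $\pi_h(s)$. Each altered triple has $\mathrm{KL}(M'_e\|M_e)\le\ln(1/p)$.

In $M'$, all policies have the state distributions of $\pi$. If $\sigma$ makes $n_\sigma$ deviations from $\pi$ per episode in expectation, then
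$$\Delta_{M'}(\sigma)\ge\mu n_\sigma,\qquad K_\sigma(M'\|M)\le n_\sigma\ln(1/p).$$
Since $\pi$ is optimal in $M'$, this is (2) with $\lambda=\ln(1/p)/\mu$.

**Part 2.** Take $S=A=H=2$ and a fixed initial state, with rewards independent of transitions. At step 1, every reward is $\mathrm{Ber}(0.1)$. Action 1 leads to state 1 with probability $0.9$, and action 2 does so with probability $0.1$. At step 2, both actions pay $\mathrm{Ber}(0.9)$ in state 1 and $\mathrm{Ber}(0.1)$ in state 2, and the final transition is uniform. The assumptions of part 1 hold with $p=0.05$ and $\mu=0.1$.

A suboptimal policy $\pi$ starts with action 2 and has return $0.1+0.18=0.28$. It reaches both states at step 2, so $W_2^{\infty,\pi}=(0.9,0.1)$. In $\mathcal M_P$, action 1 at step 1 has $q=0+0.82>0.28$. Thus $\pi$ is unforceable. ∎

## F Proof of Theorem 6

Give each triple an independent infinite sequence of outcomes, read in order at its visits. Write $\hat{\mathbb E}^{(n)}$ for the average over the first $n$ of them.

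**Lemma 1.** *Fix $e$, $W$ and $\lambda\in(0,\infty]$. With probability at least $1-e^{-\lambda b}$,*
$$\hat{\mathbb E}^{(n)}X_e(W)+b/n\ge\phi_\lambda(X_e(W))\quad\text{for all }n\ge1.$$

*Proof.* For $\lambda=\infty$, this holds almost surely. Otherwise, let $X_1,X_2,\dots$ be the samples and let $\phi$ be the right side. The process $\exp(\lambda\sum_{i\le n}(\phi-X_i))$ is a nonnegative martingale with mean one. By Ville's inequality, it reaches $e^{\lambda b}$ with probability at most $e^{-\lambda b}$. ∎

The map $W\mapsto X_e(W)$ is affine. Hoeffding's inequality at the $2^S$ corners of $[0,H]^S$ therefore gives
$$\mathbb P\Big(\sup_{W\in[0,H]^S}\big|(\hat{\mathbb E}^{(n)}-\mathbb E)X_e(W)\big|>\epsilon\Big)\le2^{S+1}e^{-2n\epsilon^2/(H+1)^2}.\tag{13}$$
Telescoping along the greedy policy gives
$$\langle\rho,V_{t,1}\rangle-J_M(\pi_t)=\sum_ed_M^{\pi_t}(e)\big[Q_t(e)-\mathbb EX_e(V_{t,h+1})\big].\tag{14}$$

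**Part 1.** Let $W$ solve (4) with $Z=\emptyset$ and $\lambda=\iota/b$. By Lemma 1, a union bound and backward induction, $V_t\ge W$ for all $t$ with probability at least $1-1/T$. Hoeffding's lemma gives $\phi_\lambda(X)\ge\mathbb EX-\lambda H^2/8$ for $X\in[0,H]$. Hence
$$\langle\rho,W_1\rangle\ge\max_\pi J_M(\pi)-\lambda H^3/8.$$

By (13), with probability at least $1-1/T$, every bracket in (14) is at most $\beta(n_t(e))$. Here $\beta(0)=H$ and $\beta(n)=b/n+C_1H\sqrt{S\iota/n}$, for a numerical constant $C_1$. Writing $e_{t,h}$ for the triple visited at step $h$ of episode $t$, we obtain
$$\mathbb E_M[\mathrm{Reg}_M]\le2H+\frac{H^3T\iota}{8b}+\mathbb E_M\sum_{t,h}\beta(n_t(e_{t,h})).$$
Each triple is visited at most once per episode. Summing over visits and applying Cauchy–Schwarz bounds the last sum by
$$SAH\big(H+b(1+\ln T)\big)+2C_1H^2S\sqrt{AT\iota}.$$
When $b\ge H\sqrt T$, every term is $O(SAHb\iota)$.

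**Parts 2 and 3.** We may assume that $T$ is large, by increasing $C$. Since $x$ is regular, there is $\alpha>0$ such that regret at least $xT$ requires some policy with gap above $x$ to be played at least $2\alpha T$ times. By a union bound, it suffices to treat one such policy $\pi$.

Let $W=W^{\lambda,\pi}$ and $g=\langle\rho,W_1\rangle-J_M(\pi)$. In part 2, $g>0$ by Theorem 3. In part 3, $g>0$ by assumption. Put $\alpha'=\frac\alpha2\min_{e\in Z}d_M^\pi(e)$, and consider three events.

1. If $\pi$ is played $\lceil\alpha T\rceil$ times, those plays visit each $e\in Z$ at least $\alpha'T$ times.
2. For every $e\in Z$ and $n\ge\alpha'T$, the supremum in (13) is at most $g/(4H)$.
3. For every $e\notin Z$, the conclusion of Lemma 1 holds for $W_{h+1}$.

Successive plays of $\pi$ produce independent episodes with law $M^\pi$. By Hoeffding's inequality and (13), the first two events fail with probability at most $Ce^{-cT}$. The third fails with probability at most $SAHe^{-\lambda b}$.

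Suppose all three hold, and that $\pi$ is played in an episode $t$ after its first $\lceil\alpha T\rceil$ plays. Backward induction, using the second event on $Z$ and the third outside $Z$, gives
$$V_{t,h}\ge W_h-(H-h+1)\frac g{4H}.$$
The cap at $H$ preserves this inequality because $q\le H$. Thus $\langle\rho,V_{t,1}\rangle\ge J_M(\pi)+3g/4$.

On the other hand, (14) gives
$$\langle\rho,V_{t,1}\rangle\le J_M(\pi)+\frac g4+\frac{Hb}{\alpha'T}\le J_M(\pi)+\frac g2,$$
provided $b\le\alpha'gT/(4H)$, which holds once $c$ is small enough. This is a contradiction. On the three events, $\pi$ is therefore played at most $\lceil\alpha T\rceil<2\alpha T$ times. ∎

## G Potential Societal Impact

These results quantify how much average performance must be given up to make a long failure unlikely. They assume that the environment belongs to the stated class, and they do not certify a learner against deliberate manipulation.
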